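\documentclass{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title[Learning the optimal action values and learning the model]{A Bayesian who learns the optimal action values learns the whole model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian reinforcement learning often aims at a posterior for the optimal action-value function $Q^*$ that avoids modelling the much larger transition kernel. We ask whether this is possible in the stochastic shortest path problem when the kernel is unknown and is sampled under a fixed design. We prove that a prior gives a consistent posterior for $Q^*$ in every problem if and only if its support contains every kernel. No parametric form or smoothness is assumed. Approximate consistency has a polynomial price. With $S$ states and $N\geq 2S$ state-action pairs, a prior that supports one well-conditioned kernel and has asymptotic Bellman error $\epsilon$ needs metric entropy of order $N\min(S,\epsilon^{-1/3})$, while order $N\epsilon^{-2}\log(2S)$ suffices. Finally, we ask only that the posterior identify the optimal policy, and we allow an arbitrary tame loss on single transitions in place of the log-likelihood. At least $(S-3)^2/16$ parameters are still required. For a bounded number of actions, this is a constant fraction of the full model.
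\end{abstract}

\maketitle

\section{Introduction}

An agent that must reach a goal at least cost does not need a complete description of its environment. With $S$ states and $N$ state-action pairs, the optimal action-value function $Q^*$ has $N$ entries and determines the optimal policy, whereas the transition kernel has $NS$ free entries. This motivates model-free Bayesian reinforcement learning, in which the agent keeps a posterior for $Q^*$ and acts greedily on draws from it.

\citet{ho} construct such a posterior for the stochastic shortest path (SSP) problem from the Bellman optimality equations (BOEs). They argue against the usual temporal difference posteriors, whose likelihoods contain point estimates that change as data arrive. Their own likelihood is fixed, but it contains an expectation over the next state, and they leave open what happens when this expectation cannot be evaluated exactly. That is the usual situation in reinforcement learning, where a visit to a state-action pair reveals only one next state.

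We therefore ask whether \emph{any} Bayesian model, smaller than the set of all kernels, learns $Q^*$ or the optimal policy from such data. The model is allowed to be wrong about the kernel. Representation is no obstacle, because a family of kernels with $N$ parameters can reproduce every possible $Q^*$ (Example \ref{ex:tilt}). The issue is whether Bayes' rule selects the right member of the family. We study three versions of the question.

\textbf{Values.} Theorem \ref{thm:rigid} is a dichotomy for arbitrary priors. Either the support contains all kernels, and the posterior learns the entire kernel, or there is an open set of problems on which the posterior concentrates away from $Q^*$. The same dichotomy holds inside any connected open set of problems that meets the support, however small that set is.

\textbf{Approximate values.} Theorem \ref{thm:approx} allows an asymptotic error $\epsilon$. It bounds the necessary size of the prior from below and from above by $N$ times a power of $1/\epsilon$, up to a logarithm. The lower bound reaches the order $NS$ of the full model when $\epsilon$ is of order $S^{-3}$.

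\textbf{Decisions.} Posterior sampling uses a draw only through its greedy policy, and practical likelihoods are often not probability models for the next state. Theorem \ref{thm:policy} allows for both points. The target now takes finitely many values, the loss may be unnormalised, non-smooth and unidentifiable, and the posterior may be wrong about every value. Order $S^2$ parameters are necessary all the same.

To our knowledge, these three results are new. Section \ref{sec:prelim} describes the SSP problem and the data. Section \ref{sec:bayes} defines the posteriors and discusses related works. The results are stated in Section \ref{sec:theory} and their limitations in Section \ref{sec:conclude}. Proofs are collected in Appendix \ref{apd}.

\subsection{Notations}
For a probability mass function $p$ and a function $f$, we write $pf$ for the expectation, and $\Var_p$ and $\Cov_p$ for variances and covariances. The Kullback--Leibler divergence is $\KL$. Coordinate vectors are denoted by $e_i$, and matrices carry the Frobenius inner product. The derivative of a map $f$ in the direction $v$ is $Df[v]$. The tangent space of a manifold $M$ at $X$ is $T_XM$. The set of supergradients of a concave function $H$ at $X$ is $\partial H(X)$.

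\section{Preliminaries}\label{sec:prelim}

\subsection{The stochastic shortest path problem}
Let $\cS$ be a set of $S$ non-goal states and let $s^g$ be an absorbing goal state with zero reward. Functions on $\cS$ are extended by zero at $s^g$. There are $N$ non-goal state-action pairs $i=(s_i,a_i)$. Each has a deterministic reward $r_i<0$. One visit reveals this reward, so we treat it as known. We speak of \emph{unit costs} when every $r_i=-1$.

A kernel $P=(P_i)$ assigns to each pair a distribution $P_i$ on $\cS\cup\{s^g\}$, called its row. Let $\cP$ be the set of kernels with strictly positive entries, regarded as an open convex subset of $\R^{NS}$. Every policy is proper on $\cP$, so the difficulties with improper policies found by \citet{ho} play no part here. By \citet{bt}, $Q^*(P)$ is the unique solution of the BOEs
\begin{equation}\label{eqn:boe}
Q_i=r_i+P_iV,\qquad V(s)=\max_{i:\,s_i=s}Q_i .
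\end{equation}
We write $V^*(P)$ for the corresponding $V$.

A deterministic policy $\mu$ is identified with the set of $S$ pairs that it uses. Let $P_\mu$ be its $S\times S$ transition matrix on $\cS$ and $r_\mu$ its reward vector. Its value is $V^\mu=(I-P_\mu)^{-1}r_\mu$, and $V^*=\max_\mu V^\mu$. In particular, $Q^*$ is locally Lipschitz on $\cP$. The set on which $\mu$ is the unique optimal policy is
\[
\cP^\mu=\{P\in\cP\mid r_j+P_jV^\mu<V^\mu(s_j)\text{ for all }j\notin\mu\}.
\]
Finally, $P^\circ$ denotes the kernel whose rows all give mass $1/2$ to $s^g$ and mass $1/(2S)$ to each other state.

\subsection{The data}
At each step a pair $i$ is selected, using only past data and independent randomisation, and a next state is drawn from $P_i$. Let $n_\tau(i,s')$ count the transitions from $i$ to $s'$ in the first $\tau$ steps. The following is assumed throughout.

\begin{assumption}\label{ass:data}
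There are positive $C^1$ functions $w_i$ on $\cP$ such that, for every $P\in\cP$, almost surely $n_\tau(i,s')/\tau\to w_i(P)P_i(s')$ for all $i$ and $s'$.
\end{assumption}

This holds for independent episodes under a fixed stationary policy that gives positive probability to every action. It also holds, with $w_i=1/N$, for \emph{sweeps}, in which the pairs are visited in turn.

\section{Bayesian modelling with unknown transitions}\label{sec:bayes}

Let $\Pi$ be any Borel probability measure on $\cP$, and let $\cM$ be its support in the closure of $\cP$. The posterior is
\begin{equation}\label{eqn:post}
\Pi_\tau(\mathrm{d}q)\propto\prod_{i,s'}q_i(s')^{n_\tau(i,s')}\,\Pi(\mathrm{d}q),
\end{equation}
and the posterior belief about $Q^*$ is the law of $Q^*(q)$ under $\Pi_\tau$. We call it \emph{consistent} at $P$ if, under $P$, the mass that it gives to each neighbourhood of $Q^*(P)$ tends to one in probability.

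\begin{remark}
This covers a model with an arbitrary parameter $\theta$, a likelihood $P_\theta\in\cP$ and a separately specified $Q_\theta$. Indeed, if the posterior for $Q_\theta$ is consistent on $\cP$, then $Q_\theta=Q^*(P_\theta)$ almost surely under the prior. To see this, draw $\theta$ from the prior, the data from $P_\theta$, and $\theta'$ from the posterior. Then $\theta$ and $\theta'$ have the same joint law with the data. Both $P_\theta$ and $P_{\theta'}$ therefore approach the empirical kernel, and consistency gives $Q_{\theta'}-Q^*(P_{\theta'})\to0$ in probability. The law of this difference does not depend on $\tau$, so it is zero.
\end{remark}

The true kernel need not belong to $\cM$. Define
\[
\cK_P(q)=\sum_iw_i(P)\KL(P_i\,\|\,q_i),\qquad m(P)=\min_{q\in\cM}\cK_P(q).
\]
The set $\cM(P)$ of minimisers, which we call the \emph{projections} of $P$, is a non-empty compact subset of $\cP$. The misspecification $m(P)$ vanishes exactly when $P\in\cM$. The next lemma is a simple case of the theorem of \citet{berk}.

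\begin{lemma}\label{lem:berk}
Under $P\in\cP$, the posterior mass of every neighbourhood of $\cM(P)$ tends to one almost surely. Moreover, $m$ is locally Lipschitz on $\cP$, and $P\mapsto\cM(P)$ is upper semicontinuous.
\end{lemma}
\begin{proof}See Appendix \ref{apd:basic}.\end{proof}

We measure the error of a kernel $q$ by the mean residual of the true $Q^*$ in the BOEs of $q$:
\begin{equation}\label{eqn:bias}
\mathcal{E}_P(q)=\sum_iw_i(P)\,\bigl|(q_i-P_i)V^*(P)\bigr|,\qquad b(P)=\min_{q\in\cM(P)}\mathcal{E}_P(q).
\end{equation}
By Equation \ref{eqn:boe}, $\mathcal{E}_P(q)=0$ if and only if $Q^*(q)=Q^*(P)$, and $\mathcal{E}_P(q)\leq2\|Q^*(q)-Q^*(P)\|_\infty$. Hence posterior draws of $Q^*$ have asymptotic error at least $b(P)/2$.

\begin{example}\label{ex:tilt}
Let $Q$ be the optimal action-value function of some kernel in $\cP$, with state values $V$. For each $i$ there is a unique $\lambda_i$ such that the row $q_i\propto P_i^\circ e^{\lambda_iV}$ satisfies $q_iV=Q_i-r_i$. Then $Q^*(q)=Q$. This turns any prior on such functions $Q$ into a Bayesian model with $N$ parameters, which can represent the exact $Q^*$ of every problem. The matrix with entries $\log(q_i(s)/q_i(s^g))+\log S$ has rank at most one, so the support does not contain $\cP$ when $S\geq2$.
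\end{example}

\subsection{Generalised posteriors for posterior sampling}\label{sec:general}
More generally, one may multiply the current belief about $\theta\in\Theta\subseteq\R^d$ by a fixed factor $e^{-\ell(\theta;i,s')}$ after each transition \citep{bhw}. After $n$ sweeps, with empirical kernel $\hat P_n$, this gives
\begin{equation}\label{eqn:gibbs}
\widetilde\Pi_n(\mathrm{d}\theta)\propto e^{-nL_{\hat P_n}(\theta)}p^\Theta(\theta)\,\mathrm{d}\theta,\qquad L_P(\theta)=\sum_{i,s'}P_i(s')\ell(\theta;i,s'),
\end{equation}
which we assume can be normalised. Posterior sampling \citep{strens} deploys a policy $\mu_\theta$, where $\theta$ is a posterior draw. We allow any measurable rule $\theta\mapsto\mu_\theta$.

A set or function is \emph{tame} if it is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \citep{vdm}. This includes everything built in finitely many steps from arithmetic, $\exp$, $\log$, maxima and analytic functions restricted to compact boxes.

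\begin{assumption}\label{ass:tame}
The set $\Theta$ is tame and convex with non-empty interior, and the prior density $p^\Theta$ is continuous and positive on it. Each $\ell(\cdot\,;i,s')$ is tame and locally Lipschitz. For every $P\in\cP$, the function $L_P$ attains its minimum on $\Theta$.
\end{assumption}

One example is the Gaussian relaxation of \citet{ho} with the sampled next state in place of the expectation,
\begin{equation}\label{eqn:plugin}
\ell(\theta;i,s')=\frac{1}{2\epsilon^2}\Bigl(r_i+\max_{a'}Q_\theta(s',a')-Q_\theta(i)\Bigr)^2 .
\end{equation}
Here $\Theta$ is a compact box, and $Q_\theta$ is a table or a neural network with ReLU or sigmoid activations.

\subsection{Related works}
The closest work is that of \citet{ho}. Other model-free posteriors condition on a bootstrapped target \citep{fellows}, or divide the likelihood by a term that depends on the whole data set \citep{dann21}. They are not of the form in Equation \ref{eqn:gibbs}. Theorem \ref{thm:policy} shows that a small tame model must make some such departure if it is always to identify the optimal policy.

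That the loss in Equation \ref{eqn:plugin} is biased is the double sampling problem of \citet{baird}. It is also known that maximum likelihood in a misspecified class can give poor policies \citep{joseph}. This has led to value-aware fitting criteria \citep{farahmand,dann26} and to the value equivalence principle \citep{grimm}. These works exhibit failures of particular losses or model classes and propose replacements. Theorem \ref{thm:rigid} shows that the failure occurs for \emph{every} model class that is not dense. \citet{cheikhi} study a different limitation, namely that value functions cannot encode some prior knowledge of the dynamics.

Theorem \ref{thm:policy} concerns a posterior version of elicitation complexity, the number of parameters that a loss needs in order to recover a given functional \citep{fk}. Lower bounds are known for Bayes risks \citep{fk} and, for smooth losses, for central moments \citep{jia}. \citet{ls} characterise the finite-valued functionals that can be elicited directly. Our target is finite-valued and is elicited indirectly, so all the information must be extracted at the decision boundary, where the loss may be singular. Symmetry of second derivatives is a familiar obstruction in elicitation \citep{fz} and in temporal difference learning \citep{ollivier}.

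Several tools are borrowed. The tilting paths below are least favourable submodels, as used in targeted learning \citep{vdl}. Propagating a closed set along vector fields and their brackets is the method of \citet{bony}. The construction in Theorem \ref{thm:approx}(ii) is a likelihood version of the weak regularity lemma \citep{frieze}, and is close in spirit to \citet{blasiok}. The operator in Lemma \ref{lem:real} is the splitting tensor of submanifold geometry \citep{dt}.

\section{Theoretical results}\label{sec:theory}

\subsection{Consistency for the action values forces full support}

\begin{theorem}\label{thm:rigid}
Let $\Pi$ be any prior on $\cP$, and let $U\subseteq\cP$ be a connected open set that meets its support $\cM$. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] $U\subseteq\cM$. For every $P\in U$, the posterior concentrates almost surely at the kernel $P$.
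\item[(ii)] There are a non-empty open set $U'\subseteq U$ and an $\epsilon>0$ such that, for every $P\in U'$,
\[
\Pi_\tau\bigl(\|Q^*(q)-Q^*(P)\|_\infty\leq\epsilon\bigr)\to0\quad\text{almost surely}.
\]
\end{enumerate}
In particular, the posterior for $Q^*$ is consistent on $\cP$ if and only if $\cP\subseteq\cM$.
\end{theorem}
\begin{proof}See Appendix \ref{apd:rigid}.\end{proof}

The theorem holds for any action sets, including a single action per state. The model of Example \ref{ex:tilt} falls under (ii) when $S\geq2$. So does every low-rank, factored or neural network model that is not dense in $\cP$.

The proof moves the true kernel in directions along which an unbiased model must follow it. Use the coordinates $\eta_i(s)=\log(P_i(s)/P_i(s^g))$, $s\in\cS$, which identify $\cP$ with $\R^{NS}$.

\begin{definition}
A \emph{tilting path} is a continuous, piecewise $C^1$ path $t\mapsto P^t$ in $\cP$ such that
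\[
\frac{\mathrm{d}\eta_i}{\mathrm{d}t}=u_i(t)\,V^*(P^t)\quad\text{for every pair }i,
\]
where $u(t)\in\R^N$ is piecewise continuous. Its length is $\int\|u(t)\|_\infty\,\mathrm{d}t$.
\end{definition}

\begin{lemma}\label{lem:transport}
Along a tilting path, for almost every $t$,
\[
\frac{\mathrm{d}}{\mathrm{d}t}m(P^t)\leq\|u(t)\|_\infty\bigl(b(P^t)+C(P^t)\,m(P^t)\bigr),
\]
where $C$ is locally bounded on $\cP$. For sweeps one may take $C(P)=\|V^*(P)\|_\infty$.
\end{lemma}
\begin{proof}See Appendix \ref{apd:basic}.\end{proof}

Thus, if $b=0$, a tilting path that starts in the support stays in it. Only $N$ of the $NS$ directions are available at any one kernel. However, tilting one row changes $V^*$, and hence changes the direction in which the other rows can be tilted. This is enough to reach everything.

\begin{lemma}\label{lem:reach}
Let $U\subseteq\cP$ be connected and open, and let $Z$ be a non-empty, relatively closed subset of $U$. If every tilting path in $U$ that starts in $Z$ stays in $Z$, then $Z=U$.
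\end{lemma}
\begin{proof}See Appendix \ref{apd:rigid}.\end{proof}

\subsection{The size of an approximately consistent prior}
For $\kappa\geq1$, let $\cP_\kappa$ be the set of kernels with $P^\circ/\kappa\leq P\leq\kappa P^\circ$ entrywise. These problems have an expected episode length of at most $2\kappa$. Define the Hellinger distance $h$ by
\[
h(P,q)^2=\frac1N\sum_{i,s'}\Bigl(\sqrt{P_i(s')}-\sqrt{q_i(s')}\Bigr)^2 .
\]

\begin{theorem}\label{thm:approx}
Assume unit costs and data collected in sweeps.
\begin{enumerate}
\item[(i)] For every $\kappa\geq1$ there is a $c>0$, depending only on $\kappa$, with the following property. Suppose that every state has at least two actions, that $\cM$ meets $\cP_\kappa$, and that $b(P)\leq\epsilon$ on $\cP_{2\kappa}$, where $0<\epsilon\leq c$. Then $\cM$ contains at least
\[
\exp\bigl(cN\min(S,\epsilon^{-1/3})\bigr)
\]
kernels whose pairwise Hellinger distances are at least $cS^{-3/2}$.
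\item[(ii)] For every $\epsilon\in(0,1)$ there is a prior with at most $\exp\bigl(18N\epsilon^{-2}\log(2S)\bigr)$ support points, one of which is $P^\circ$, such that $\mathcal{E}_P(q)\leq\epsilon\|V^*(P)\|_\infty$ for every $P\in\cP$ and every $q\in\cM(P)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{apd:approx}.\end{proof}

Suppose, for instance, that $\cM$ is the image of $[0,1]^d$ under a map that is $L$-Lipschitz from the maximum norm to $h$. Counting separated points in the cube, part (i) gives
\[
d\,\log\bigl(1+LS^{3/2}/c\bigr)\geq cN\min(S,\epsilon^{-1/3}).
\]
If $d=O(N)$ and $L$ is polynomial in $S$, the worst-case asymptotic error is therefore at least of order $(\log S)^{-3}$ for large $S$.

\subsection{Identifying the optimal policy}
Full support is not necessary for good decisions. One can delete a small ball inside some $\cP^\mu$ from the support, and the projections of its points will still lie in $\cP^\mu$. The relevant question is instead whether the dimension can be reduced.

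\begin{theorem}\label{thm:policy}
Assume unit costs, $S\geq3$, and that some state has at least two actions. Let the posterior in Equation \ref{eqn:gibbs} satisfy Assumption \ref{ass:tame}. Suppose that, for every policy $\mu$ and every $P\in\cP^\mu$,
\[
\widetilde\Pi_n(\mu_\theta=\mu)\to1\quad\text{in probability under }P .
\]
Then $d\geq(S-3)^2/16$.
\end{theorem}
\begin{proof}See Appendix \ref{apd:policy}.\end{proof}

The full model in the coordinates $\eta$ satisfies the hypotheses with $d=NS$. The order $S^2$ is thus sharp when the number of actions is bounded. For a table with $A$ actions per state, $d=SA$ violates the bound once $S\geq16A+6$. In that case no replacement for the loss in Equation \ref{eqn:plugin} that satisfies Assumption \ref{ass:tame} identifies the optimal policy in every problem.

The proof examines the hypersurface on which two policies tie. A successful loss forces this hypersurface to be ruled by affine subspaces of codimension at most $2d$ within it. Concavity of $P\mapsto\min_\theta L_P(\theta)$ forces certain derivatives of the ruling to have real eigenvalues. The algebra of the matrix inverse in $V^\mu$ then shows that no such ruling has small codimension.

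\section{Discussion and conclusion}\label{sec:conclude}
Access to the expectation over the next state is an essential part of the construction of \citet{ho}. Without it, Bayes' rule learns $Q^*$ in every problem only by learning the whole kernel. Even a generalised update that aims only at the optimal policy needs quadratically many parameters.

The results have several limitations. They concern designs with stable visit frequencies, and are not regret bounds for an agent that collects its data by posterior sampling. They do not cover factors that combine several transitions, such as the product of two independent residuals used in double sampling. The exponents $1/3$ and $2$ in Theorem \ref{thm:approx} do not match, and its second part controls the mean residual rather than the largest one. We also do not know whether the bound in Theorem \ref{thm:policy} can be made to grow with the number of actions.

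\appendix
\section{Proofs}\label{apd}

\subsection{Projections and tilting paths}\label{apd:basic}

\begin{proof}[Proof of Lemma \ref{lem:berk}]
Let $J(q)=-\sum_{i,s'}w_i(P)P_i(s')\log q_i(s')$, and let $J_\tau$ be the same sum with weights $n_\tau(i,s')/\tau$. All terms are non-negative. Hence, for each $\delta>0$, almost surely $(1-\delta)J\leq J_\tau\leq(1+\delta)J$ everywhere for all large $\tau$.

Let $J_0=\min_{\cM}J$. By compactness and lower semicontinuity, there is an $a>0$ such that $J\geq J_0+3a$ on the part of $\cM$ outside a given open neighbourhood of $\cM(P)$. The set $\{J<J_0+a\}$ is a neighbourhood of a support point, so it has positive prior mass. For small $\delta$, the posterior mass outside the given neighbourhood is thus eventually at most $e^{-a\tau}/\Pi(J<J_0+a)$.

Comparison with one fixed point of $\cM\cap\cP$ shows that $m$ is locally bounded. The projections of all kernels near $P$ therefore lie in one compact subset of $\cP$. For $q$ in that subset, $\cK_{P'}(q)$ is jointly continuous, and is uniformly Lipschitz in $P'$ near $P$. The remaining claims follow.
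\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transport}]
Fix a time at which the path and $m(P^t)$ are differentiable. Write $P$ for the current kernel and $V=V^*(P)$, and let $q\in\cM(P)$ attain $b(P)$. The function $\cK_{P^t}(q)-m(P^t)$ is non-negative and vanishes at this time, so its derivative is zero.

Put $\delta_i=V-P_iV$. Then $\dot P_i=u_iP_i\delta_i$ entrywise, and $|\delta_i|\leq\|V\|_\infty$ because $V\leq0$. Hence
\[
\frac{\mathrm{d}}{\mathrm{d}t}\KL(P_i^t\,\|\,q_i)=u_i\sum_{s'}\delta_iP_i\log\frac{P_i}{q_i}
=u_i(P_i-q_i)V+u_i\sum_{s'}\delta_i\Bigl(P_i\log\frac{P_i}{q_i}-P_i+q_i\Bigr).
\]
The terms in the last bracket are non-negative and sum to $\KL(P_i\,\|\,q_i)$. Multiplying by $w_i$ and summing gives the bound $\|u\|_\infty(b(P)+\|V\|_\infty m(P))$. If the weights vary, they contribute $\sum_i\dot w_i\KL(P_i\,\|\,q_i)$, and $|\dot w_i|/w_i$ is at most a locally bounded multiple of $\|u\|_\infty$.
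\end{proof}

\subsection{Lemma \ref{lem:reach} and Theorem \ref{thm:rigid}}\label{apd:rigid}
We use the Chow--Rashevskii theorem \citep[Ch.~5]{as}. If some smooth vector fields and their iterated Lie brackets span the tangent space at every point of a connected open set, then any two points of the set are joined within it by a finite concatenation of integral curves, run forwards or backwards.

\begin{proof}[Proof of Lemma \ref{lem:reach}]
It suffices to show that $Z$ is open. Fix a policy $\mu$ and index its rows by their states. Put $R=(I-P_\mu)^{-1}$ and $V=V^\mu$. Write $e_i\otimes f$ for the tangent vector that adds $f\in\R^S$ to $\eta_i$. The vector fields $Y_i=e_i\otimes V$ are analytic on all of $\cP$, and their integral curves inside $\cP^\mu$ are tilting paths.

\emph{Step 1: brackets.} For $i,j\in\mu$, define
\[
\sigma_i^2=\Var_{P_i}(V),\quad M_i=\sigma_i^2Re_i,\quad a_{ij}=\frac{\Cov_{P_i}(V,M_j)}{\sigma_i^2},\quad \gamma_i=\frac{P_i(V-P_iV)^3}{\sigma_i^2}.
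\]
Here $\sigma_i^2>0$, since $V$ is negative on $\cS$ and zero at the goal. The vectors $M_i$ form a basis of $\R^S$, and
\begin{equation}\label{eqn:Vbasis}
V=\sum_{i\in\mu}(r_i/\sigma_i^2)M_i .
\end{equation}
For $i\in\mu$ and a fixed vector $y$, the derivative of $Ry$ along $e_i\otimes f$ is $\Cov_{P_i}(f,Ry)Re_i$. In particular, the derivative of $V$ along $Y_i$ is $Y_iV=M_i$. It follows that $Y_i\log\sigma_j^2=2a_{ji}$ for $j\neq i$, and that $Y_i\log\sigma_i^2=2a_{ii}+\gamma_i$. For distinct $i,j\in\mu$ we obtain
\[
Y_iM_i=(3a_{ii}+\gamma_i)M_i,\qquad Y_iM_j=a_{ij}M_i+2a_{ji}M_j .
\]
The first bracket is
\begin{equation}\label{eqn:br1}
[Y_i,Y_j]=e_j\otimes M_i-e_i\otimes M_j ,
\end{equation}
and the derivative of $V$ along it is $a_{ji}M_j-a_{ij}M_i$. Therefore
\begin{align}
[Y_i,[Y_i,Y_j]]&=e_j\otimes Y_iM_i-e_i\otimes Y_iM_j-e_i\otimes(a_{ji}M_j-a_{ij}M_i)\nonumber\\
&=(3a_{ii}+\gamma_i)\,e_j\otimes M_i-3a_{ji}\,e_i\otimes M_j .\label{eqn:br2}
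\end{align}

Let $\chi_{ij}=\gamma_i+3a_{ii}-3a_{ji}$, and consider a kernel at which $\chi_{ij}\neq0$ for all distinct $i,j\in\mu$. By Equations \ref{eqn:br1} and \ref{eqn:br2}, the span of the fields and their brackets contains $e_i\otimes M_j$ for all such $i,j$. It then contains $e_i\otimes M_i$, by Equation \ref{eqn:Vbasis} and $r_i\neq0$. For $j\notin\mu$ we have $Y_jV=0$, so $[Y_i,Y_j]=e_j\otimes M_i$ for every $i\in\mu$. The span is thus the whole tangent space.

\emph{Step 2: the coefficients can be made non-zero.} Follow $Y_i$ forwards from any kernel. Since $M_i\geq0$, the vector $V$ increases, and it stays below $\bar r=\max_lr_l<0$ on $\cS$. So the curve exists for all $t\geq0$, and the mass $p=P_i(\cS)$ tends to zero.

The other rows are fixed. Hence $R$ stays bounded, and $\sigma_j^2$ stays bounded away from zero for $j\neq i$. As $\sigma_i^2=O(p)$, we get $M_i\to0$ and $a_{ji}\to0$. Also $a_{ii}=\Cov_{P_i}(V,Re_i)\to0$. On the other hand,
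\[
\gamma_i=\frac{P_iV^3+O(p^2)}{P_iV^2+O(p^2)}\leq\bar r+O(p).
\]
Thus $\chi_{ij}$ is eventually negative. It is analytic in $t$, so it is non-zero at arbitrarily small positive times. The long-time limit is used only for this conclusion, so it does not matter that the curve may leave $U\cap\cP^\mu$.

\emph{Step 3: $Z\cap\cP^\mu$ is open.} Let $P\in Z\cap\cP^\mu$. Apply Step 2 to each ordered pair $(i,j)$ in turn. Take each move short enough to remain in $U\cap\cP^\mu$ and to keep the earlier coefficients non-zero. We reach a kernel $P'\in Z$ near which all the $\chi_{ij}$ are non-zero. By Step 1 and the Chow--Rashevskii theorem, $Z$ contains a neighbourhood of $P'$. Reversing the moves is a local diffeomorphism that takes $P'$ to $P$ and preserves $Z$. Hence $Z$ contains a neighbourhood of $P$.

\emph{Step 4: ties.} Let $P\in Z$ be arbitrary, and let $\mu$ be optimal at $P$. The gaps $V^\mu(s_j)-r_j-P_jV^\mu$, $j\notin\mu$, have independent differentials, because the $j$th gap is the only one that depends on row $j$. They are therefore part of a local coordinate system. So $P$ has an open neighbourhood $B_\mu\subseteq U$ for which $B_\mu\cap\cP^\mu$ is connected.

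Tilt every row $j\notin\mu$ with $u_j=-1$. This leaves $V^*$ unchanged and strictly increases every gap, so the path enters $B_\mu\cap\cP^\mu$ immediately. By Step 3 and the closedness of $Z$, we have $B_\mu\cap\cP^\mu\subseteq Z$. The same tilt shows that $\bigcup_\mu\cP^\mu$ is dense in $\cP$. Near $P$, only policies that are optimal at $P$ can be optimal. Hence $Z$ contains a dense subset of a neighbourhood of $P$, and therefore all of it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Suppose that $b=0$ on $U$. By Lemma \ref{lem:transport} and Gr\"onwall's inequality, $Z=\cM\cap U$ satisfies the hypothesis of Lemma \ref{lem:reach}. Hence $U\subseteq\cM$. Then $\cM(P)=\{P\}$ on $U$, and Lemma \ref{lem:berk} gives (i).

Otherwise, the function $P\mapsto\min_{q\in\cM(P)}\|Q^*(q)-Q^*(P)\|_\infty$ is positive somewhere in $U$. It is lower semicontinuous by Lemma \ref{lem:berk}, so it exceeds some $2\epsilon>0$ on a non-empty open set. Lemma \ref{lem:berk} then gives (ii). The alternatives exclude each other because $Q^*$ is continuous.
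\end{proof}

\subsection{Theorem \ref{thm:approx}}\label{apd:approx}

\begin{proof}[Proof of (i)]
All constants depend only on $\kappa$. If $f(s^g)=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:var}
\Var_{P_i}(f)\geq P_i(s^g)\,P_if^2 .
\end{equation}
On $\cP_{2\kappa}$, each row gives mass at least $1/(4\kappa)$ both to $s^g$ and to $\cS$. Hence $-4\kappa\leq V^*\leq-1$ on $\cS$, and $\Var_{P_i}(V^*)\geq1/(16\kappa^2)$. The BOEs also give $\|Q^*(P)-Q^*(P')\|_\infty\leq16\kappa^2\max_i\|P_i-P_i'\|_1$ on this set. So along a tilting path in $\cP_{2\kappa}$, the entries of $\log P$ and of $Q^*$ change at a rate of at most a constant times $\|u\|_\infty$.

\emph{Creating a gap.} Start from a kernel in $\cM\cap\cP_\kappa$. Let $\mu$ be optimal there, and let $\mathcal{J}$ be the set of the other pairs, so that $|\mathcal{J}|\geq N/2$. There is a constant $l_0>0$ such that all tilting paths of length at most $2l_0$ from this kernel stay in $\cP_{2\kappa}$. Tilt the rows in $\mathcal{J}$ with $u_j=-1$ for time $l_0$. Every gap is then at least $l_0/(16\kappa^2)$. Hence there is a constant $l_1\in(0,l_0]$ such that every continuation of length at most $l_1$ stays in $\cP^\mu\cap\cP_{2\kappa}$.

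\emph{A loop.} Let $f\in[-1,1]^S$. In the notation of Appendix \ref{apd:rigid}, use the controls $u_i=(f(s_i)-P_if)/\sigma_i^2$ for $i\in\mu$, and zero on $\mathcal{J}$. They satisfy $\|u\|_\infty\leq32\kappa^2$ and
\[
\dot V=\sum_{i\in\mu}u_iM_i=R(I-P_\mu)f=f .
\]
Call this \emph{steering by} $f$. It is an autonomous differential equation for the rows of $\mu$ alone, and steering by $-f$ reverses it.

Given signs $\Lambda_j$, $j\in\mathcal{J}$, perform four moves, each for time $\beta$. Steer by $f$, tilt the rows in $\mathcal{J}$ with $u_j=\Lambda_j$, steer by $-f$, and tilt the rows in $\mathcal{J}$ with $u_j=-\Lambda_j$. The rows of $\mu$ return to their starting values. For $j\in\mathcal{J}$, the vector $\eta_j$ gains
\[
\beta\Lambda_j(V+\beta f)-\beta\Lambda_jV=\beta^2\Lambda_jf .
\]
The loop has length at most $66\kappa^2\beta$.

\emph{Many loops.} Let $k\leq S$ be a power of two. Repeat each column of a Hadamard matrix of order $k$ exactly $\lfloor S/k\rfloor$ times, and pad with zeros. The rows are orthogonal vectors $f_1,\dots,f_k\in\{0,\pm1\}^S$ with $\|f_l\|_2^2\geq S/2$. Put $\beta=l_1/(66\kappa^2k)$. For $\Lambda\in\{\pm1\}^{\mathcal{J}\times k}$, run $k$ loops, using $f_l$ and the $l$th column of $\Lambda$ in the $l$th loop. Call the endpoint $P^\Lambda$. The whole path starts in $\cM$ and has length at most $2l_0$. Lemma \ref{lem:transport} and Gr\"onwall's inequality give $m(P^\Lambda)\leq C_1\epsilon$ for a constant $C_1$. Since $h(P,q)^2\leq\cK_P(q)$, there is a point of $\cM$ within distance $\sqrt{C_1\epsilon}$ of $P^\Lambda$.

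\emph{Packing.} By the Varshamov--Gilbert bound, there are at least $\exp(|\mathcal{J}|k/8)\geq\exp(Nk/16)$ sign arrays, any two of which differ in at least a quarter of their entries. Take two of them, $\Lambda$ and $\Lambda'$, differing in $\delta_j$ entries of row $j$. Up to an additive constant, $\log(P_j^\Lambda/P_j^{\Lambda'})$ equals $g_j=\beta^2\sum_l(\Lambda_{jl}-\Lambda'_{jl})f_l$, and $\|g_j\|_2^2\geq2S\beta^4\delta_j$. Both kernels are at least $P^\circ/(2\kappa)$. The inequality $(\sqrt x-\sqrt y)^2\geq\min(x,y)(\log x-\log y)^2/4$ and Equation \ref{eqn:var} now give
\[
h(P^\Lambda,P^{\Lambda'})^2\geq\frac1N\sum_{j\in\mathcal{J}}\frac{\Var_{P_j^\circ}(g_j)}{8\kappa}\geq\frac1N\sum_{j\in\mathcal{J}}\frac{\beta^4\delta_j}{16\kappa}\geq\frac{\beta^4k}{128\kappa}=c_2k^{-3}
\]
for a constant $c_2>0$.

Choose $k$ to be the largest power of two with $k\leq S$ and $16C_1\epsilon\leq c_2k^{-3}$. It exists when $\epsilon\leq c_2/(16C_1)$, and it is at least a constant times $\min(S,\epsilon^{-1/3})$. The points of $\cM$ found above are then at pairwise distance at least $\sqrt{c_2}\,k^{-3/2}/2\geq\sqrt{c_2}\,S^{-3/2}/2$.
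\end{proof}

\begin{proof}[Proof of (ii)]
For $B\in\R^{N\times S}$, let $q^B$ have rows $q_i^B\propto P_i^\circ e^{B_i}$. Put $\alpha=\epsilon/4$ and $k=\lceil8\epsilon^{-2}\log(2S)\rceil$. Take the uniform prior on the kernels $q^B$ with
\[
B=\alpha\sum_{l=1}^ku_lf_l^\top,\qquad u_l\in\{0,\pm1\}^N,\quad f_l\in\{\pm1\}^S .
\]
They include $P^\circ$, and their number is at most $6^{Nk}\leq\exp(18N\epsilon^{-2}\log(2S))$.

Fix $P\in\cP$. The function $\phi(B)=\cK_P(q^B)$ is convex and non-negative on $\R^{N\times S}$, and $\phi(0)\leq\log(2S)$. Its gradient is $(q^B-P)/N$, restricted to the columns in $\cS$. Its second derivative in a direction $B'$ is an average of variances, so it is at most $\max_{i,s}|B'_{is}|^2$.

Let $q^B$ be a projection of $P$. Replacing the $l$th term of $B$ by any other admissible term $uf^\top$ cannot decrease $\phi$. Hence
\[
0\leq\alpha\langle\nabla\phi(B),uf^\top-u_lf_l^\top\rangle+2\alpha^2 .
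\]
Average over $l$. By convexity, $-\langle\nabla\phi(B),B\rangle\leq\phi(0)-\phi(B)\leq\log(2S)$, and so
\[
-\langle\nabla\phi(B),uf^\top\rangle\leq\frac{\log(2S)}{k\alpha}+2\alpha\leq\epsilon .
\]
Taking $u_i$ to be the sign of $(P_i-q_i^B)f$ gives $N^{-1}\sum_i|(q_i^B-P_i)f|\leq\epsilon$ for every $f\in\{\pm1\}^S$. By convexity this extends to $f\in[-1,1]^S$, and in particular to $V^*(P)/\|V^*(P)\|_\infty$.
\end{proof}

\subsection{Theorem \ref{thm:policy}}\label{apd:policy}
Let $H(P)=\min_\theta L_P(\theta)$. This function is concave and tame on $\cP$. We use the following standard facts \citep{vdd,vdm}.
\begin{enumerate}
\item[(T1)] Anything defined from tame objects by a first-order formula is tame, and a tame family of non-empty sets has a tame selection.
\item[(T2)] A tame function on a tame analytic manifold is $C^3$ on a dense open subset. A tame subset with empty interior is nowhere dense and has lower dimension.
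\item[(T3)] Tame maps do not increase dimension, and $\dim(\overline W\setminus W)<\dim W$ for every non-empty tame set $W$.
\item[(T4)] A tame function of one variable has one-sided limits in $[-\infty,\infty]$.
\end{enumerate}

\subsubsection{The posterior cannot separate points of a flat segment}

\begin{lemma}\label{lem:flat}
Let $P$ and $P'$ lie in an open segment in $\cP$ on which $H$ is affine, and let $H$ be $C^2$ near both of them. There is no measurable $G\subseteq\Theta$ such that, in probability, $\widetilde\Pi_n(G)\to1$ under $P$ and $\widetilde\Pi_n(G)\to0$ under $P'$.
\end{lemma}

\begin{proof}
Let $\theta^*$ minimise $L_P$. The function $q\mapsto L_q(\theta^*)-H(q)$ is non-negative, is affine on the segment, and vanishes at $P$. It therefore vanishes on the whole segment. Put $\Delta_q(\theta)=L_q(\theta)-L_q(\theta^*)$. This is affine in $q$, and is non-negative for $q$ in the segment. As $P$ and $P'$ are interior points, there is an integer $a\geq1$ with $\Delta_P/a\leq\Delta_{P'}\leq a\Delta_P$.

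Let $q\in\{P,P'\}$. Since $H$ is $C^2$ near $q$, we have $\Delta_{q+v}\geq H(q+v)-L_{q+v}(\theta^*)\geq-C\|v\|^2$ for small $v$. Writing $\Delta_{q+v}=(\Delta_q+\Delta_{q+2v})/2=2\Delta_q-\Delta_{q-v}$ gives
\[
\tfrac12\Delta_q-2C\|v\|^2\leq\Delta_{q+v}\leq2\Delta_q+C\|v\|^2\quad\text{on }\Theta .
\]
Under $q$, the quantity $n\|\hat P_n-q\|^2$ is below a fixed constant with probability at least $1/2$. Let $I_W(t)=\int_We^{-t\Delta_P}p^\Theta\,\mathrm{d}\theta$. On that event, for large $n$ and every measurable $W$,
\[
\widetilde\Pi_n(W)\geq c\,\frac{I_W(2an)}{I_\Theta(n/(2a))},
\]
where $c>0$ does not depend on $n$.

Suppose that $G$ exists. Apply this bound to $\Theta\setminus G$ under $P$ and to $G$ under $P'$, and add. With $n=2at$, we find that $I_\Theta(4a^2t)/I_\Theta(t)\to0$ along the integers. Hence $I_\Theta(t)$ decays faster than any power of $t$ along $t=(4a^2)^l$. But $t\Delta_P$ is bounded on the ball of radius $1/t$ about $\theta^*$, and the prior mass of this ball is at least a constant times $t^{-d}$. This is a contradiction.
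\end{proof}

\subsubsection{The tie hypersurface}
Fix a policy $\mu$ and a pair $j\notin\mu$. Let $\mu'$ be $\mu$ with its action at $s_j$ replaced by $a_j$. Start from $P^\circ$, where all actions tie, and tilt the rows outside $\mu\cup\{j\}$ so that they become strictly suboptimal. Near the resulting kernel, put
\[
F=-1+P_jV^\mu-V^\mu(s_j).
\]
Then $\{F<0\}\subseteq\cP^\mu$ and $\{F>0\}\subseteq\cP^{\mu'}$, and $\{F=0\}$ is an analytic hypersurface.

We work in a small ball centred on this hypersurface. To \emph{shrink} the ball means to replace it by a smaller one inside it, centred at a possibly different point of the hypersurface. By (T2) and (T3), shrinking avoids any tame set that has empty interior and is disjoint from the hypersurface. So we may assume that $H$ is $C^3$ wherever $F\neq0$.

Now freeze the rows outside $\mu$ at their values at the centre. Regard $H$ and $F$ as functions of $X=P_\mu$ in a ball $B\subset\R^{S\times S}$, and let $\Gamma=\{X\in B\mid F(X)=0\}$. Lemma \ref{lem:flat}, with $G=\{\theta\mid\mu_\theta=\mu\}$, yields:
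\begin{equation}\label{eqn:nocross}
\text{no open segment in $B$ on which $H$ is affine meets both }\{F<0\}\text{ and }\{F>0\}.
\end{equation}
Wherever $H$ is differentiable, its gradient equals $\nabla_XL(\theta)$ at a minimiser $\theta$, and $\nabla_XL(\theta)$ does not depend on $X$. By (T3), all gradients of $H$ and all their limits lie in a tame set of dimension at most $d$.

Let $r=(-1,\dots,-1)^\top$, and let $c$ be the restriction of $P_j$ to $\cS$, minus $e_{s_j}$. Put $R=(I-X)^{-1}$, $V=Rr$ and $o=R^\top c$. Then
\[
F=c^\top V-1=r^\top o-1,\quad DV[v]=RvV,\quad Do[v]=R^\top v^\top o,\quad\nabla F=oV^\top\neq0 .
\]
Define
\[
\cN(X)=\{k\in\R^{S\times S}\mid kV=0,\ k^\top o=0\}.
\]
Every $k\in\cN(X)$ is tangent to the level set of $F$ through $X$, and lies in the kernel of $\nabla^2F(X)$.

\begin{lemma}\label{lem:real}
Let $M$ be an open piece of a level set of $F$. Let $x:M\to\R^{S\times S}$ be a $C^2$ map of constant rank with $x(X)\in\partial H(X)$. Let $E(X)$ be the orthogonal projection of $\R^{S\times S}$ onto $K(X)=\ker Dx(X)\subseteq T_XM$. For $k\in K(X)\cap\cN(X)$, the operator
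\[
C_k:v\mapsto(DE(X)[v])(k)
\]
maps $T_XM$ into itself and has only real eigenvalues.
\end{lemma}

\begin{proof}
Parametrise $M$ as a graph $z(y)$ over its tangent space, with $z(0)=X$, and put $\xi=x\circ z$. For $X',X''\in M$,
\[
\langle x(X''),X''-X'\rangle\leq H(X'')-H(X')\leq\langle x(X'),X''-X'\rangle .
\]
Hence $\partial_a(H\circ z)=\langle\xi,\partial_az\rangle$. It follows that the form $g_{ab}=\langle\partial_a\xi,\partial_bz\rangle$ is symmetric. The same inequalities show that it is negative semidefinite. Its null space $\widetilde K$ at $X$ consists of those $v$ for which $Dx[v]$ is normal to $M$. So $\widetilde K$ contains $K=K(X)$ with codimension at most one.

Write $E(z(y))(k)=\sum_ak^a(y)\partial_az(y)$. At $y=0$ the vectors $\partial_a\partial_bz$ are normal, and $\langle\nabla F,\partial_a\partial_bz\rangle=-\nabla^2F(\partial_az,\partial_bz)$. As $k\in\cN(X)$, this gives $\sum_ak^a\partial_a\partial_bz=0$ at $y=0$. Therefore $C_k\partial_bz=\sum_a(\partial_bk^a)\partial_az$, which is tangent. Differentiating the identity $\sum_ak^a\partial_a\xi=0$ gives, at $y=0$,
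\[
g(C_k\partial_bz,\partial_lz)=-\sum_ak^a\langle\partial_a\partial_b\xi,\partial_lz\rangle=-\sum_ak^a\partial_ag_{bl}.
\]
The right side is symmetric in $b$ and $l$. So $C_k$ preserves $\widetilde K$, and on $T_XM/\widetilde K$ it is self-adjoint for a definite form. Its eigenvalues on this quotient are real.

Finally, differentiating $E^2=E$ shows that the range of $C_k$ is orthogonal to $K$. The restriction of $C_k$ to $\widetilde K$ thus has rank at most one, so its eigenvalues are real as well.
\end{proof}

\subsubsection{A ruling of the tie hypersurface}

\begin{lemma}\label{lem:ruling}
There are an integer $\rho\leq2d$ and, on a non-empty open subset of $\Gamma$, a $C^1$ field of subspaces $K(X)\subseteq T_X\Gamma$ of codimension $\rho$, such that at every point of this subset:
\begin{enumerate}
\item[(a)] $F$ vanishes on $X+K(X)$ near $X$;
\item[(b)] there is a subspace $K_*\subseteq K(X)\cap\cN(X)$, of codimension at most $\rho$ in $\cN(X)$, such that for $k\in K_*$ the operator $C_k$ maps $T_X\Gamma$ into itself and has only real eigenvalues.
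\end{enumerate}
Here $C_k$ is defined from the projections onto $K$, as in Lemma \ref{lem:real}.
\end{lemma}

\begin{proof}
\emph{Case 1: $H$ is non-differentiable throughout a non-empty open subset of $\Gamma$.} The set $\partial H(X)$ is the closed convex hull of the limits of nearby gradients \citep[Theorem 25.6]{rock}. So on this subset we can make a tame choice of two distinct such limits $x_\pm(X)$. Let $x=(x_++x_-)/2$. Its image has dimension at most $2d$. On a smaller open subset, $x$ is therefore $C^2$ with constant rank $\rho\leq2d$. Take $K=\ker Dx$ and $K_*=K\cap\cN$. Lemma \ref{lem:real} gives (b).

For (a), consider the convex set $W=\{X'\in B\mid x(X)\in\partial H(X')\}$. For $X'\in W$, we have $H(X')=H(X)+\langle x(X),X'-X\rangle$. This forces equality in both of the inequalities $H(X')\leq H(X)+\langle x_\pm(X),X'-X\rangle$. Thus both $x_\pm(X)$ are supergradients at $X'$. As $H$ is smooth off $\Gamma$, we get $W\subseteq\Gamma$. By analyticity, $F$ vanishes on the affine hull of $W$ within $B$. The set $W$ contains the level set of $x$ through $X$, which is a submanifold with tangent space $K(X)$. Its affine hull therefore contains $X+K(X)$.

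\emph{Case 2: otherwise.} After shrinking $B$, the concave function $H$ is differentiable, and hence $C^1$, on $B$. We may also assume that $\ker\nabla^2H$ and $\ker\nabla^2H\cap\ker DF$ have constant dimension on each side of $\Gamma$.

Call a level set of $\nabla H$ in $B$ a \emph{leaf}. Each leaf is convex, and $H$ is affine on it. By the constant rank theorem, the leaf through $X\notin\Gamma$ is a submanifold near $X$. Being convex, it has affine hull $X+\ker\nabla^2H(X)$ and contains $X$ in its relative interior. By Equation \ref{eqn:nocross}, no leaf meets both sides of $\Gamma$.

Let $\Gamma_\pm$ be the set of points of $\Gamma$ whose leaf meets $\{\pm F>0\}$. These tame sets are disjoint, so by (T2) they are not both dense. Say that $\Gamma_+$ misses a ball $B'\subseteq B$ centred on $\Gamma$; the other case is symmetric. Let $X\in B'$ have $F(X)>0$. The part of its leaf in $B'$ is convex and avoids $\Gamma$, so it lies in $\{F>0\}$. It is then both open and closed in $(X+\ker\nabla^2H(X))\cap B'$. Hence
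\begin{equation}\label{eqn:complete}
\nabla H\text{ is constant and }F>0\text{ on }(X+\ker\nabla^2H(X))\cap B' .
\end{equation}

Fix a direction transverse to $\Gamma$. For $X\in\Gamma$ near the centre of $B'$ and small $t$, let $z(X,t)$ be the nearby point with $F=t$ on the line through $X$ in that direction. This map is tame and analytic, and $z(X,0)=X$. For $t>0$, let $K(X,t)$ be the subspace $\ker\nabla^2H\cap\ker DF$ at $z(X,t)$, and let $E(X,t)$ be the orthogonal projection onto it. Lemma \ref{lem:real} applies on $\{F=t\}$ with $x=\nabla H$, whose rank there is a constant $\rho\leq d$.

By (T4), $E(X,t)$ converges as $t\downarrow0$ to a projection $E(X)$. Let $K(X)\subseteq T_X\Gamma$ be its range. Passing to the limit in Equation \ref{eqn:complete}, the set $(X+K(X))\cap B'$ lies in the leaf of $X$, and $F\geq0$ on it. Since $X\notin\Gamma_+$, we have $F=0$ on it. This proves (a).

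By (T2), we may assume that $E(X)$ is $C^1$. We claim that $D_XE(X,t)\to DE(X)$ on a dense open subset. Let $\psi(X,t)$ be an entry of $E(X,t)-E(X)$, and let $\psi'$ be one of its partial derivatives in tame coordinates on $\Gamma$. By (T4), $\psi'(X,t)$ has a limit as $t\downarrow0$. Suppose that this limit is non-zero throughout a non-empty open set. That set is covered by the countably many closed sets
\[
\{X\mid\pm\psi'(X,t)\geq1/l\text{ for all }0<t<1/l\},
\]
where $l$ ranges over the large integers. By Baire's theorem, one of them has interior. Integrating $\psi'$ along a coordinate segment in it contradicts $\psi\to0$ at both endpoints. The claim now follows from (T2).

Fix $X$ in this dense open subset. Along some sequence $t_l\downarrow0$, the subspaces $K(X,t_l)\cap\cN(z(X,t_l))$ converge to a subspace $K_*\subseteq K(X)\cap\cN(X)$, of codimension at most $\rho$ in $\cN(X)$. Identify the tangent spaces of the level sets with $T_X\Gamma$ by means of $D_Xz$. By the claim, for $k\in K_*$ the operator $C_k$ is a limit of operators to which Lemma \ref{lem:real} applies. Having only real eigenvalues is preserved under limits, which proves (b).
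\end{proof}

\subsubsection{Every such ruling has large codimension}

\begin{proof}[Proof of Theorem \ref{thm:policy}]
Take the field of Lemma \ref{lem:ruling}. Choose a point $X$ near which the subspaces
\[
KV=\{kV\mid k\in K\},\qquad K^\top o=\{k^\top o\mid k\in K\}
\]
of $\R^S$ have constant dimension. Transposing all matrices exchanges $(V,r)$ with $(o,c)$ and preserves properties (a) and (b). So we may assume that $p=\dim KV\leq\dim K^\top o$. We bound $\rho$ in two ways.

\emph{First bound.} Let $W$ be the orthogonal complement of $KV+\operatorname{span}\{o,r\}$ in $\R^S$, so that $\dim W\geq S-p-2$. Let $\Omega$ be a skew-symmetric matrix with range in $W$, and put $k=\Omega R^{-1}$. Then $kV=\Omega r=0$ and $k^\top o=-R^{-\top}\Omega o=0$, so $k\in\cN(X)$. We show that $k\in K_*$ implies $\Omega=0$.

Extend any $y\in W$ to a $C^1$ field of vectors orthogonal to $KV$ near $X$. Then $y^\top E(k)V=0$ identically, where $E$ is the projection onto $K$. Differentiate this at $X$ in a direction $v\in T_X\Gamma$. The derivative of $y$ does not contribute, because $kV=0$. Since $kR=\Omega$, we get
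\[
y^\top(C_kv)V+y^\top\Omega vV=0 .
\]
Let $\omega(v)$ be the orthogonal projection of $vV$ onto $W$. The last equation says that $\omega\circ C_k=-\Omega\circ\omega$. The map $\omega:T_X\Gamma\to W$ is onto, since $yV^\top$ is tangent to $\Gamma$ for every $y\in W$. So every eigenvalue of $-\Omega$ on $W$ is an eigenvalue of $C_k$, and is real by (b). A skew-symmetric matrix with only real eigenvalues is zero.

The matrices $\Omega R^{-1}$ thus form a subspace of $\cN(X)$ that meets $K_*$ only in zero. Therefore
\begin{equation}\label{eqn:first}
\rho\geq\binom{\dim W}{2},\qquad\dim W\geq S-p-2 .
\end{equation}

\emph{Second bound.} Let $k\in K$. By (a), the matrix $\nabla F(X+tk)=o(X+tk)V(X+tk)^\top$ lies in $K^\perp$ for all small $t$. Its coefficient of $t^2$ has the form
\[
\alpha(k)\beta(k)^\top+\alpha_2V^\top+o\beta_2^\top,\qquad\alpha(k)=R^\top k^\top o,\quad\beta(k)=RkV ,
\]
for some vectors $\alpha_2$ and $\beta_2$. Multiply on the left by the projection onto $o^\perp$ and on the right by the projection onto $V^\perp$. This leaves $\bar\alpha(k)\bar\beta(k)^\top$, where bars denote the projected vectors. The space $K^\perp$ has dimension $\rho+1$ and contains $oV^\top$, which this operation sends to zero. So the matrices $\bar\alpha(k)\bar\beta(k)^\top$, $k\in K$, span a space of dimension at most $\rho$.

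For $k\in K$ we have $c^\top\beta(k)=r^\top\alpha(k)=o^\top kV=0$, whereas $c^\top V=r^\top o=1$ on $\Gamma$. The two projections are therefore injective on $\beta(K)$ and $\alpha(K)$ respectively. Hence $\bar\alpha$ and $\bar\beta$ both have rank at least $p$ on $K$, and both are injective on a generic $p$-dimensional subspace $K_1\subseteq K$. Then $\bar\alpha\otimes\bar\beta$ is injective on $K_1\otimes K_1$, in which the tensors $k\otimes k$ span the symmetric tensors. It follows that
\begin{equation}\label{eqn:second}
\rho\geq p(p+1)/2 .
\end{equation}

If $p\geq(S-3)/2$, then Equation \ref{eqn:second} gives $\rho\geq(S-3)^2/8$. Otherwise $\dim W-1\geq(S-3)/2$, and Equation \ref{eqn:first} gives the same bound. Since $\rho\leq2d$, the theorem follows.
\end{proof}

\end{document}
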